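\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,array,cite}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\av}[1]{\overline{\mathbf{#1}}}
\newcommand{\wt}{\widetilde{\mathbf{w}}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}

\title{A Short Convergence Proof for Federated Learning with Noisy Model Broadcast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) over an unreliable downlink, every client trains
from an inexact copy of the server model. Qin, Jin, Huang, Xiao, and Chen
recently proved a nonconvex convergence theorem for this setting and used it
to design a rateless broadcast scheme. We give a shorter, self-contained proof
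of their theorem, with the same assumptions and constants. The global gradient
moves the clients and the server equally, so it cancels from the client drift.
The triangle inequality in a root-mean-square norm then bounds the drift by a
linear scalar recursion, and the usual descent calculation finishes the proof.
The argument also allows larger learning rates, and its distortion coefficient
tends to the optimal value as the learning rate tends to zero.
\end{abstract}

\begin{IEEEkeywords}
Federated learning, noisy downlink, client drift, convergence analysis.
\end{IEEEkeywords}

\section{Introduction}

Federated learning (FL) trains a shared model by alternating between local
computation at the clients and aggregation at a server \cite{mcmahan}. In a
wireless network, quantization and decoding errors alter the model on its way
back to the clients. A designer therefore needs to know how much downlink
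distortion the training process can tolerate.

The main theorem of Qin \emph{et al.} \cite[Theorem 1]{qin} answers this
question for smooth nonconvex losses and arbitrary, possibly biased,
distortion. Most of its proof concerns the \emph{drift}, that is, the distance
between the client models and a virtual server model. Two choices make that
part long. \textit{First}, the spread of the client gradients is bounded by
their full second moment. This brings the global gradient, which is the very
quantity to be estimated, into the drift bound, and it must be removed again
later. \textit{Second}, the drift is squared from the outset. Every sum then has
to be split at the cost of a factor, and these factors have to be balanced
against the learning rate. This leads to the following question.

\textit{\textbf{RQ:} Can the drift be bounded directly, with no reference to
the progress of training and no loss in the theorem?}

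We show that it can. We split each stochastic gradient into the global gradient
and three errors, caused by drift, data heterogeneity, and sampling. The same
splitting serves twice: \textit{i)} subtracting the client average cancels the
global gradient and gives the drift bound; and \textit{ii)} taking the client
average cancels the heterogeneity and gives the descent inequality. Our
contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem 1]{qin} in full. The drift analysis reduces to the
recursion $a_{e+1}\le a_e+\eta(La_e+\sigma)$, which follows from the triangle
inequality.
\item The same proof extends the bound of \cite{qin} from
$\eta\le1/(\sqrt{24}LE)$ to $\eta\le1/(3LE)$. It also gives a bound for every
$\eta<1/(LE)$ whose distortion coefficient is asymptotically optimal.
\end{itemize}

Section II discusses earlier work, and Section III sets up the model. Section
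IV states the results, whose complete proofs form the Appendix. Section V
compares the argument with existing ones, and Section VI concludes. Table
\ref{tab:notation} collects the notation.

\begin{table}[t]
\centering
\caption{Notation}
\label{tab:notation}
\setlength{\extrarowheight}{3pt}
\begin{tabular}{|c|p{0.62\columnwidth}|}
\hline
Symbol & Meaning \\ \hline
$K,\ R,\ E$ & Clients, rounds, local steps per round \\ \hline
$\eta,\ L$ & Learning rate, smoothness constant \\ \hline
$\sigma_L,\ \sigma_G$ & Sampling noise and heterogeneity levels \\ \hline
$\mb w^k_{r,e},\ \wt_{r,e}$ & Client model, virtual server model \\ \hline
$\bm\delta^k_{r-1}$ & Distortion at the start of round $r$ \\ \hline
$a_{r,e},\ A_r$ & Root-mean-square drift and its bound \\ \hline
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Convergence with a noisy downlink.}
Downlink noise in FL is analyzed in \cite{amiri,wei}. In \cite{upadhyay}, the
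authors treat nonconvex losses with independent zero-mean channel noise, and
show that the learning rate does not control the downlink error term. In
\cite{qin}, the distortion need not be centered or independent. We know of no
other proof of the theorem established there.

\textbf{Techniques for local gradient methods.}
Virtual iterates come from perturbed iterate analysis \cite{mania} and are
applied to local stochastic gradient descent (SGD) in \cite{stich}. Our descent
calculation is the standard one for biased SGD \cite{ajalloeian}, and it also
underlies \cite[Lemma 1]{qin}.

Two earlier drift analyses are closest to ours. In \cite{yu}, the authors study
nonconvex local SGD with exact broadcast. Their Lemma 2 already bounds the
spread of the client gradients without a global gradient term, but their
analysis works with squared distances. In \cite{wang}, the authors bound the
unsquared distance between federated and centralized gradient descent, using
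exact gradients, exact broadcast, and a divergence bound for each client. The
triangle inequality for root-mean-square errors is also used in decentralized
optimization, for example in \cite{michelusi} and \cite[Lemma B.13]{pan}.

Thus the individual tools are known. Our contribution is to combine them so
that distortion, heterogeneity, and sampling noise are handled by one
inequality.

\section{System Model and Preliminaries}

This section recalls the training procedure of \cite{qin} and records the
elementary facts that we need.

\subsection{FL with Distorted Initialization}

The goal is to minimize $f=\frac1K\sum_{k=1}^K f_k$ over $\mathbb R^d$, where
$f_k$ is the loss of client $k$ and $f\ge f^\star>-\infty$. The server starts
from a fixed model $\wt_0$. In round $r=0,\dots,R-1$, client $k$ receives a
distorted model and takes $E$ steps with learning rate $\eta>0$:
\begin{align}
\mb w^k_{r,0}&=\wt_r+\bm\delta^k_{r-1},\label{eq:init}\\
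\mb w^k_{r,e+1}&=\mb w^k_{r,e}-\eta\,\mb g^k_{r,e},\qquad 0\le e<E.
\label{eq:client}
\end{align}
Here $\mb g^k_{r,e}$ is a stochastic gradient and $\bm\delta^k_{r-1}$ is an
arbitrary random vector. The server then adds the average increment:
\begin{equation}
\wt_{r+1}=\wt_r+\frac1K\sum_{k=1}^K\big(\mb w^k_{r,E}-\mb w^k_{r,0}\big).
\label{eq:server}
\end{equation}

\subsection{Elementary Facts}

For a family $\mb v=(\mb v^k)_{k=1}^K$ of square-integrable random vectors,
write
\begin{equation}
\av v\triangleq\frac1K\sum_{k=1}^K\mb v^k,\qquad
\rms{\mb v}^2\triangleq\frac1K\sum_{k=1}^K\Ex\|\mb v^k\|^2 .
\end{equation}
Being an $L^2$ norm, $\rms{\cdot}$ obeys the triangle inequality. Since the
vectors $\mb v^k-\av v$ sum to zero,
\begin{equation}
\rms{\mb v}^2=\Ex\|\av v\|^2+\rms{\mb v-\av v}^2 .
\label{eq:pyth}
\end{equation}
Hence neither averaging nor centering increases this norm. We also use the
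fact that a function with $L$-Lipschitz gradient satisfies
\cite[Lemma 1.2.3]{nesterov}
\begin{equation}
f(\mb x+\mb y)\le f(\mb x)+\langle\nabla f(\mb x),\mb y\rangle
+\tfrac L2\|\mb y\|^2 .
\label{eq:smooth}
\end{equation}

\section{Convergence Analysis of FL with Distorted Initialization}

This section states the drift bound and the convergence theorem. The four
assumptions are those of \cite{qin}. We write $\mathcal F_{r,e}$ for the
history up to the moment before the gradients $\mb g^k_{r,e}$ are drawn, and
$\mb n^k_{r,e}\triangleq\mb g^k_{r,e}-\nabla f_k(\mb w^k_{r,e})$ for the
sampling noise.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_k$, and hence $\nabla f$, is $L$-Lipschitz, with $L>0$.
\end{assumption}

\begin{assumption}[Unbiased sampling]\label{as:mean}
$\Ex[\mb n^k_{r,e}\mid\mathcal F_{r,e}]=\mb 0$.
\end{assumption}

\begin{assumption}[Bounded, uncorrelated noise]\label{as:var}
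$\Ex[\|\mb n^k_{r,e}\|^2\mid\mathcal F_{r,e}]\le\sigma_L^2$, and
$\Ex[\langle\mb n^k_{r,e},\mb n^\ell_{r,e}\rangle\mid\mathcal F_{r,e}]=0$
for $k\ne\ell$.
\end{assumption}

\begin{assumption}[Bounded heterogeneity]\label{as:het}
At every point $\mb w$,
$\frac1K\sum_{k=1}^K\|\nabla f_k(\mb w)-\nabla f(\mb w)\|^2\le\sigma_G^2$.
\end{assumption}

We may suppose that the distortions are square-integrable, since otherwise the
bounds in Theorem \ref{thm:main} are infinite. Assumptions \ref{as:smooth} and
\ref{as:var} then make each successive model and gradient square-integrable,
so all expectations below are finite.

As in \cite{qin}, the virtual server model is given by
\begin{equation}
\wt_{r,0}\triangleq\wt_r,\qquad
\wt_{r,e+1}\triangleq\wt_{r,e}-\eta\,\av g_{r,e},
\label{eq:virtual}
\end{equation}
so that $\wt_{r,E}=\wt_{r+1}$ by \eqref{eq:server}. The drift and its size are
\begin{equation}
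\mb u^k_{r,e}\triangleq\mb w^k_{r,e}-\wt_{r,e},\qquad
a_{r,e}\triangleq\rms{\mb u_{r,e}} .
\end{equation}
In particular, $a_{r,0}=\rms{\bm\delta_{r-1}}$ is the size of the distortion.

At a fixed step $(r,e)$, whose indices we omit, split the stochastic gradient
as
\begin{equation}
\mb g^k=\nabla f(\wt)+\mb b^k+\mb c^k+\mb n^k,
\label{eq:split}
\end{equation}
where
\begin{align*}
\mb b^k&\triangleq\nabla f_k(\mb w^k)-\nabla f_k(\wt),\\
\mb c^k&\triangleq\nabla f_k(\wt)-\nabla f(\wt).
\end{align*}
Assumptions \ref{as:smooth}, \ref{as:het}, and \ref{as:var} give, respectively,
\begin{equation}
\rms{\mb b}\le La_{r,e},\quad \rms{\mb c}\le\sigma_G,\quad
\rms{\mb n}\le\sigma_L .
\label{eq:sizes}
\end{equation}

Centering \eqref{eq:split} removes its first term and bounds the drift.

\begin{lemma}\label{lem:drift}
Let $\eta LE<1$ and $\sigma\triangleq\sigma_G+\sigma_L$. For $0\le e\le E$,
\begin{equation}
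a_{r,e}\le A_r\triangleq\frac{\rms{\bm\delta_{r-1}}+\eta E\sigma}{1-\eta LE}.
\label{eq:drift}
\end{equation}
\end{lemma}

Appendix \ref{app:drift} contains the proof.

Averaging \eqref{eq:split} removes $\mb c$ instead. The virtual model therefore
runs SGD on $f$ with a bias $\av b$ of root-mean-square size at most $LA_r$,
which yields the theorem.

\begin{theorem}[Convergence under downlink distortion]\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:het} hold, and put
\[
G\triangleq\frac1{RE}\sum_{r=0}^{R-1}\sum_{e=0}^{E-1}
\Ex\|\nabla f(\wt_{r,e})\|^2 .
\]
If $\eta LE<1$, then
\begin{equation}
G\le\frac{2(f(\wt_0)-f^\star)}{\eta RE}
+\frac{L^2}{R}\sum_{r=0}^{R-1}A_r^2+\frac{L\eta\sigma_L^2}{K}.
\label{eq:main}
\end{equation}
If $\eta\le1/(3LE)$, and in particular if $\eta\le1/(\sqrt{24}LE)$, then
\begin{align}
G&\le\frac{4(f(\wt_0)-f^\star)}{\eta RE}
+\frac{8L^2}{R}\sum_{r=0}^{R-1}\frac1K\sum_{k=1}^K
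\Ex\|\bm\delta^k_{r-1}\|^2\notag\\
&\quad+8\eta^2L^2E^2(3\sigma_G^2+\sigma_L^2)+\frac{2L\eta\sigma_L^2}{K}.
\label{eq:qin}
\end{align}
\end{theorem}

Appendix \ref{app:main} contains the proof.

Inequality \eqref{eq:qin} for $\eta\le1/(\sqrt{24}LE)$ is exactly
\cite[Theorem 1]{qin}. The next two remarks are not needed for its proof.

\begin{remark}[Optimal distortion coefficient]
Fix $E$ and $c>0$, and take $\eta=c/\sqrt{RE}$. Then $\eta\to0$ and
$\eta RE\to\infty$ as $R\to\infty$, so \eqref{eq:main} gives
\[
\limsup_{R\to\infty}G\le
\limsup_{R\to\infty}\frac{L^2}{R}\sum_{r=0}^{R-1}\rms{\bm\delta_{r-1}}^2 ,
\]
with $L^2$ in place of the $8L^2$ in \eqref{eq:qin}. No smaller coefficient is
possible. Take $f_k(\mb w)=\frac L2\|\mb w\|^2$ with exact gradients, and let
every client always receive the zero vector. No model ever moves, so
$\bm\delta^k_{r-1}=-\wt_0$ and both sides equal $L^2\|\wt_0\|^2$.
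\end{remark}

\begin{remark}[Smaller sampling term]\label{rem:noise}
Lemma \ref{lem:drift} and \eqref{eq:main} remain true with
$\sigma=\sigma_G+\sigma_L/\sqrt E$. By Assumption \ref{as:mean}, the noises of
different steps are orthogonal, so
$\rms{\sum_{s<e}\mb n_{r,s}}\le\sqrt E\sigma_L$. Summing \eqref{eq:step} below
before taking norms therefore gives
\[
a_{r,e}\le a_{r,0}+\eta\sum_{s<e}(La_{r,s}+\sigma_G)+\eta\sqrt E\sigma_L ,
\]
and the same induction applies.
\end{remark}

\section{Comparison with Existing Proofs}

The descent calculation is essentially the same here as in \cite{qin}. The
simplification lies in the drift bound and in the way it is used.

In \cite{qin}, the drift proof applies
$\|\sum_{i=1}^n\mb x_i\|^2\le n\sum_{i=1}^n\|\mb x_i\|^2$ three times and
separates the noise by a variance decomposition. It then takes a maximum over
the round and absorbs that maximum into the left-hand side. The result still
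contains $\sum_e\Ex\|\nabla f(\wt_{r,e})\|^2$, so the proof of the theorem
needs a second absorption, which is the origin of the constant $\sqrt{24}$.
Here the three splittings and the variance decomposition are replaced by the
triangle inequality in \eqref{eq:rec}. A one-line induction replaces the first
absorption, and the second is not needed. Lemma \ref{lem:drift} uses neither
the unbiasedness of the noise nor its lack of correlation.

In \cite{yu}, the second absorption is also avoided. However, that analysis
uses a separate lemma on the spread of the gradients, followed by an estimate
of the summed squared drift. Without momentum, it requires $\eta LE\le1/6$. It
also assumes exact broadcast, so it does not give \eqref{eq:qin}. Its drift
term is $\eta^2L^2(9E^2\sigma_G^2+4E\sigma_L^2)$. Under the same conditions,
Remark \ref{rem:noise} gives
$L^2A_r^2\le3\eta^2L^2(E^2\sigma_G^2+E\sigma_L^2)$, so the shorter argument
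loses nothing in that case either.

\section{Conclusion}

We gave a short proof of the convergence theorem of \cite{qin} for FL with
noisy model broadcast. The centered part of one gradient splitting bounds the
client drift, and its average gives the descent of the server model. The
resulting bound implies the original one and identifies the optimal asymptotic
coefficient of the distortion. It would be useful to measure how much bandwidth
this smaller coefficient saves when it is used to set a distortion budget.

\appendix

\subsection{Proof of Lemma \ref{lem:drift}}\label{app:drift}
\begin{proof}
Subtract \eqref{eq:virtual} from \eqref{eq:client}. The first term of
\eqref{eq:split} does not depend on $k$, so it cancels in $\mb g-\av g$. With
$\mb v=\mb b+\mb c+\mb n$, this leaves
\begin{equation}
\mb u_{r,e+1}=\mb u_{r,e}-\eta(\mb v-\av v).
\label{eq:step}
\end{equation}
By the triangle inequality, \eqref{eq:pyth}, and \eqref{eq:sizes},
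\begin{equation}
a_{r,e+1}\le a_{r,e}+\eta\rms{\mb v}\le a_{r,e}+\eta(La_{r,e}+\sigma).
\label{eq:rec}
\end{equation}
Let $0\le e\le E$. If $a_{r,s}\le A_r$ for all $s<e$, then summing
\eqref{eq:rec} gives
\[
a_{r,e}\le a_{r,0}+\eta E(LA_r+\sigma)=A_r ,
\]
where the equality is the definition of $A_r$. The lemma follows by induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Fix $(r,e)$ and put $\mb p=\nabla f(\wt_{r,e})$. Since $\av c=\mb 0$, averaging
\eqref{eq:split} gives $\av g=\mb p+\av b+\av n$. The vectors $\mb p$ and
$\av b$ are $\mathcal F_{r,e}$-measurable. Assumptions \ref{as:mean} and
\ref{as:var} give $\Ex[\av n\mid\mathcal F_{r,e}]=\mb 0$ and
$\Ex\|\av n\|^2\le\sigma_L^2/K$. Hence, by \eqref{eq:smooth},
\begin{align*}
&\frac2\eta\,\Ex\big[f(\wt_{r,e+1})-f(\wt_{r,e})\big]\\
&\quad\le-2\,\Ex\langle\mb p,\mb p+\av b\rangle
+L\eta\,\Ex\|\mb p+\av b\|^2+\frac{L\eta\sigma_L^2}{K}\\
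&\quad\le-\Ex\|\mb p\|^2+\Ex\|\av b\|^2+\frac{L\eta\sigma_L^2}{K},
\end{align*}
where the last step uses $L\eta\le1$ and expands the square. By
\eqref{eq:pyth}, \eqref{eq:sizes}, and Lemma \ref{lem:drift}, we have
$\Ex\|\av b\|^2\le L^2A_r^2$. Now average over all $RE$ steps. The left-hand
side telescopes because $\wt_{r,E}=\wt_{r+1,0}$, and $f\ge f^\star$ gives
\eqref{eq:main}.

If $\eta LE\le1/3$, then \eqref{eq:drift} and the Cauchy--Schwarz inequality
give
\[
A_r^2\le\tfrac{27}{4}\big(\rms{\bm\delta_{r-1}}^2
+\eta^2E^2\sigma_G^2+\eta^2E^2\sigma_L^2\big).
\]
Since $27/4<8$, inequality \eqref{eq:main} implies \eqref{eq:qin} term by term.
\end{proof}

\end{document}
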